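# EXACT ERROR OF THE BROWNIAN BRIDGE APPROXIMATION FOR EMPIRICAL PROCESSES AND THEIR LIPSCHITZ FUNCTIONALS IN WEIGHTED $L_p$ NORMS

Claude

*Autonomous unpublished manuscript*

Let $\alpha_n$ be the uniform empirical process, $B$ a Brownian bridge and $\|\cdot\|$ the norm of $L_p(q\,dt)$, $1\le p<\infty$. Assume either that $q$ is continuous and positive on $(0,1)$ with $\int q^s<\infty$ for some $s>1$, or that $q=1/t(1-t)$. The least value of $\|\alpha_n-B\|$ over all couplings is found asymptotically, constant included. In the mean it is $\sigma\sqrt{(\log n)/n}$ for the Cramér–von Mises norm and $\sigma(\log n)/\sqrt n$ for the Anderson–Darling norm, where $\sigma^2=1/(12\sqrt3\,\pi)$. In probability it is smaller by the factor $\sqrt2$. For the first class of weights, the logarithm of the least possible $P(\sqrt n\|\alpha_n-B\|>y_n)$ is determined up to $o(y_n+\log n)$ for every $y_n=o(n)$. By duality, these are the exact worst-case errors of the Gaussian approximation for Lipschitz functionals.

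## 1. Introduction and summary

Write $F_n$ for the empirical distribution function of independent uniform $(0,1)$ variables $U_1,\dots,U_n$, put $\alpha_n(t)=\sqrt n(F_n(t)-t)$, and let $B$ be a Brownian bridge. A *coupling* is a construction of $\alpha_n$ and $B$ on one probability space. Its *error* is $D=\sqrt n(\alpha_n-B)$.

If a functional $T$ satisfies
$$|T(x)-T(x')|\le\|x-x'\| \tag{1.1}$$
for some norm, then every coupling yields
$$P\big(T(\alpha_n)>x+y/\sqrt n\big)\le P(T(B)>x)+P(\|D\|>y), \tag{1.2}$$
and the same with $\alpha_n$ and $B$ interchanged. Inglot and Ledwina (1990, 1993) used this to derive moderately large deviations and expansions of large deviations for $T(\alpha_n)$ from the tail of $T(B)$. The Cramér–von Mises and Anderson–Darling statistics were among their main examples. They bounded the last term of (1.2) by means of the Komlós, Major and Tusnády (KMT) (1975) coupling. With the constants of Bretagnolle and Massart (1989), it satisfies
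$$P(\sup|D|>12\log n+x)\le2e^{-x/6}. \tag{1.3}$$

This shows that the difference between $T(\alpha_n)$ and $T(B)$ is negligible, but does not say how large it is. We answer that question for the norms
$$\|x\|=\Big(\int_0^1|x(t)|^pq(t)\,dt\Big)^{1/p},\qquad 1\le p<\infty,$$
which include those defining the two statistics. Write $[\xi]_r=(E|\xi|^r)^{1/r}$ and set
$$R_n(y)=\inf P(\|D\|>y),\qquad W_r(n)=\inf\,[\,\|D\|\,]_r,$$
the infima being over all couplings. By the theorems of Strassen (1965) and of Kantorovich and Rubinstein,
$$R_n(y)=\sup_{T,x}\big\{P(T(\alpha_n)>x+y/\sqrt n)-P(T(B)>x)\big\},\qquad W_1(n)=\sqrt n\,\sup_T|ET(\alpha_n)-ET(B)|,$$
where $T$ obeys (1.1). So $R_n(y)$ is the best remainder in (1.2) that any method can give for this class of functionals.

For the sup-norm the order $\log n$ in (1.3) is optimal. The recent preprint *The positivity barrier in empirical-to-Gaussian approximation* (2026) gives the lower bound $(\frac14-o(1))\log n$. Weighted versions of (1.3) are due to Mason and van Zwet (1987), among others. For integrable $q$, an upper bound of order $\sqrt{\log n}$ can be obtained from the martingale structure of the dyadic scheme, a structure exploited by Rio (1994). Exact constants for transport distances in the one-dimensional central limit theorem were found by Rio (2011). We know of no earlier matching lower bound or exact constant for $\alpha_n$ in the norms above.

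The error turns out to be governed by the skewness of the counts, and every scale contributes equally to its variance. For the upper bounds we replace the bisections of KMT by divisions into many parts, with an optimal quadratic correction of Cornish–Fisher type. For the lower bounds we build a Lipschitz functional which detects the skewness on all scales. Two ideas are borrowed from optimal matching: linearization of the transport problem [Ambrosio, Stra and Trevisan (2019)] and stopped multiscale test functions [Ajtai, Komlós and Tusnády (1984)].

The results are stated in Section 2. Section 3 contains finite-dimensional inequalities, and Section 4 turns them into bounds for $D$. The proofs are completed in Section 5.

## 2. The least error and its moderately large deviations

We consider two kinds of weights.

CONDITION 1. $q$ is continuous and positive on $(0,1)$, and $\int q^s<\infty$ for some $s>1$.

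CONDITION 2. $q(t)=1/t(1-t)$.

Let $Z$ be standard normal, and put
$$\sigma^2=\frac1{12\sqrt3\,\pi},\qquad \mu=\sigma[Z]_p,\qquad a_n=\mu\Big(\int_0^1\{\log^+(nt(1-t))\}^{p/2}q(t)\,dt\Big)^{1/p}.$$
Under Condition 1, $a_n\sim b\sqrt{\log n}$, where $b=\mu(\int q)^{1/p}$. Under Condition 2, $a_n\sim\mu\{4/(p+2)\}^{1/p}(\log n)^{1/2+1/p}$.

**THEOREM 2.1.** *Assume Condition 1 or Condition 2. Then $W_r(n)\sim a_n$ for $1\le r\le p$. Moreover, $R_n(ya_n)\to1$ if $y<1/\sqrt2$, and $R_n(ya_n)\to0$ if $y>1/\sqrt2$.*

REMARK 2.1. For $p=2$ we get $W_2(n)\sim\sigma\sqrt{\log n}$ in the Cramér–von Mises norm and $W_2(n)\sim\sigma\log n$ in the Anderson–Darling norm, with $\sigma=0.1237\ldots$. The factor $\sqrt2$ comes from the scales coarser than $n^{-1/2}$. On these the two processes can be matched up to rounding with high probability, but the rare failures are costly in the mean.

To describe all moderately large deviations we need one more constant. Let $\mathscr F$ consist of the absolutely continuous $f\ne0$ such that $\int f=0$ and $|\int xf'|\le\|x\|$ for all $x$. Put
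$$c=\sup_{f\in\mathscr F}\frac{\int f^3}{3\int f^2}.$$
For $f\in\mathscr F$ we have $|f(t')-f(t)|\le|\int_t^{t'}q|^{1/p}$. So under Condition 1 the class $\mathscr F$ is bounded and equicontinuous, and $0<c<\infty$.

**THEOREM 2.2.** *Assume Condition 1. For every sequence $0\le y_n=o(n)$,*
$$-\log R_n(y_n)=\min\Big\{\Big(\frac{y_n^2}{b^2}-\frac{\log n}2\Big)^+,\ \frac{\log n}2\Big\}+\frac{y_n}c+o(y_n+\log n).$$

REMARK 2.2. Thus $R_n(ya_n)=n^{1/2-y^2+o(1)}$ for $1/\sqrt2\le y\le1$. The remainder then stays at $n^{-1/2+o(1)}$ until the threshold reaches the order $\log n$, and afterwards decreases exponentially. The couplings may depend on $n$ and on the threshold. Theorem 2.2 is not claimed under Condition 2.

**COROLLARY 2.1.** *Assume Condition 1, (1.1), and $\log P(T(B)>y)\sim-ay^2/2$ as $y\to\infty$, where $a>0$. Then the upper and lower limits of $n^{-1}\log P(T(\alpha_n)>x\sqrt n)$ differ from $-ax^2/2$ by at most $(ca^2/2+o(1))x^3$ as $x\to0+$. No constant smaller than $c$ works for all such $T$.*

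The last result explains the normal moment in $\mu$: the error of every asymptotically optimal coupling obeys a central limit theorem.

**THEOREM 2.3.** *Let $q\equiv1$ and $1<p<\infty$. If a sequence of couplings satisfies $[\,\|D\|\,]_p\sim W_p(n)$, then for every bounded continuous $h$,*
$$\int_0^1h\big(D(t)/\sqrt{\log n}\big)\,dt\to Eh(\sigma Z)\quad\text{in probability.}$$

## 3. Inequalities for multinomial and Gaussian vectors

Let $\mathbb H=\{x\in\mathbb R^K:\sum x_h=0\}$, and let $X$ have the standard Gaussian law $\gamma$ on $\mathbb H$. Let $Y$ be multinomial with $N$ trials and $K$ equally likely cells, and put $\nu=N/K$.

For $x\in\mathbb H$, let $\mathsf Px$ be the polygon on $[0,1]$ with value $x_1+\dots+x_h$ at $h/K$. A coupling of $Y$ and $X$ is the same as a coupling of $\alpha_N$ and $B$ at the nodes $h/K$. Its linearly interpolated error is
$$\bar D=\mathsf P(Y-\nu\mathbf 1-\sqrt\nu X).$$

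For $y\in\nu\mathbf 1+\mathbb H$, let $\operatorname{rd}(y)$ be the integer vector obtained by rounding the *partial sums* of $y$. Densities on $\nu\mathbf 1+\mathbb H$ refer to Lebesgue measure for the first $K-1$ partial sums. Put $c_N=\sqrt K(2\pi\nu)^{-(K-1)/2}$ and $\bar\Phi(v)=P(Z>v)$. The letter $C$ denotes constants, which may depend on fixed parameters unless called absolute.

The first inequality is a variant of a comparison due to Carter (2002).

**PROPOSITION 3.1.** *For $2\le K\le N$ there is a coupling with $P(\sup|\bar D|>1/2)\le CK/\sqrt N$, where $C$ is absolute.*

PROOF. The vector $\nu\mathbf 1+\sqrt\nu X$ has density $\varphi(y)=c_N\exp(-|y-\nu\mathbf 1|^2/2\nu)$. Let $P_0$ and $P_1$ be the mass functions of $Y$ and of $\operatorname{rd}(\nu\mathbf 1+\sqrt\nu X)$. Jensen's inequality on the unit cube gives $\log P_1\ge\log\varphi-K/2\nu$. Also $E\log\varphi(Y)=\log c_N-(K-1)/2$.

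We have $\log j!\ge j\log j-j+\frac12\log(2\pi\max(j,1/7))$ and $x\log x-x+1\ge(x-1)^2/2-(x-1)^3/6$. Moreover, $\log x\ge(x-1)-(x-1)^2$ for $x\ge1/2$, and $P(Y_1<\nu/2)\le e^{-\nu/8}$. These give
$$E\log Y_1!\ge\nu\log\nu-\nu+\tfrac12\log(2\pi\nu)+\tfrac12(1-1/K)-C/\nu.$$
By Stirling's formula for $N!$, it follows that $E\log P_0(Y)\le E\log\varphi(Y)+CK/\nu$. So $E\log(P_0/P_1)(Y)\le CK^2/N$. Apply Pinsker's inequality and take a maximal coupling. □

In the next two lemmas $K$ is fixed.

**LEMMA 3.1.** *Let $X'$ have density $f$ with respect to $\gamma$, and let $\Omega(x)=\kappa(1+|x|)$, $\kappa>0$. There is a coupling such that*
$$P(|X-X'|>C\kappa)\le\delta_0:=\int\{(f-e^{\Omega})^++(e^{-\Omega}-f)^+\}\,d\gamma,$$
*where $C$ depends only on $K$.*

PROOF. We use two facts, for $s,h\ge0$. First, the normal hazard rate gives $\bar\Phi(s+h)\le\bar\Phi(s)e^{-h(1+s+h)/5}$. Second, if $\gamma(A)\ge\bar\Phi(s)$, then $\gamma(|x|>C(1+s)+r\mid A)\le e^{-r^2/4}$ for $r\ge0$. Hence $E(\Omega\mid A)\le C\kappa(1+s)$ and $E(e^\Omega\mid A)\le e^{C\kappa(1+s+\kappa)}$.

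Let $h$ be a large multiple of $\kappa$, and let $A$ be closed with $\gamma(A)=\bar\Phi(v)$. If $v\ge h$, then
$$P(X'\in A)-\delta_0\le\bar\Phi(v)e^{2C\kappa(1+v)}\le\bar\Phi(v-h).$$
If $v<h$, put $s=\max(-v,0)$. By Jensen's inequality,
$$P(X'\notin A)+\delta_0\ge\bar\Phi(s)e^{-C\kappa(1+s)}\ge\bar\Phi(s+h)\ge\bar\Phi(2h-v).$$
In both cases $P(X'\in A)\le\bar\Phi(v-2h)+\delta_0$. By the Gaussian isoperimetric inequality [Borell (1975)], the $2h$-neighbourhood of $A$ has $\gamma$-measure at least $\bar\Phi(v-2h)$. Strassen's theorem now gives the coupling. □

For a $C^1$ map $w:\mathbb H\to\mathbb H$ define
$$\Psi(x)=\nu\mathbf 1+\sqrt\nu\,x+w(x),\qquad \varrho(x)=\tfrac16\sum x_h^3-\langle x,w(x)\rangle+\operatorname{div}w(x).$$

**LEMMA 3.2.** *Suppose $|w(x)|\le C(1+|x|^2)$ and $|w'(x)|\le C(1+|x|)$, uniformly in $N$. Let $\rho\to\infty$ with $\rho=o(\sqrt N)$. For large $N$ there are a vector $X'$ with $\gamma$-density $f$, coupled with $Y$, and a set $A\subset\{|x|\le2\rho\}$ such that*

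- *$\gamma(A^c)+P(X'\notin A)\le Ce^{-\rho^2/C}$;*
- *$Y=\operatorname{rd}\Psi(X')$ whenever $X'\in A$;*
- *for $x\in A$,*
$$|\log f(x)|\le CN^{-1/2}\sup_{|x'-x|\le1}|\varrho(x')|+C(1+|x|^4)/N. \tag{3.1}$$

PROOF. On $\{|x|\le2\rho\}$ we have $\Psi'=\sqrt\nu(\mathrm{Id}+o(1))$. So $\Psi$ is injective there, and its image contains the ball of radius $3\rho\sqrt\nu/2$ about $\nu\mathbf 1$.

For integer $y$ such that $z=(y-\nu\mathbf 1)/\sqrt\nu$ satisfies $|z|\le\rho$, put $A_y=\{|x|\le2\rho:\operatorname{rd}\Psi(x)=y\}$. Let $A$ be the union of these sets. Given $Y=y$, draw $X'$ from $\gamma(\cdot\mid A_y)$, or from $\gamma(\cdot\mid|x|>2\rho)$ if $|z|>\rho$. The first assertion follows from Bernstein's inequality and $A\supset\{|x|\le\rho/2\}$. The second is clear. On $A_y$ we have $f=P(Y=y)/\gamma(A_y)$.

Put $\Theta(z)=-|z|^2/2+\sum z_h^3/(6\sqrt\nu)$. Since $\sum z_h=0$, Stirling's formula gives
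$$P(Y=y)=c_N\exp\{\Theta(z)+O((1+|z|^4)/N)\}.$$
By a change of variables, the image under $\Psi$ of $\gamma$ restricted to the ball has at $\Psi(x)$ the density
$$c_N\exp\{\Theta(x+w(x)/\sqrt\nu)-\varrho(x)/\sqrt\nu+O((1+|x|^4)/N)\}.$$
Integrate this over the unit cube centred at $y$. On that cube $\Theta$ is affine up to $O(1/N)$, with slope $O((1+|z|)/\sqrt N)$. By symmetry the linear part contributes a factor $\exp O((1+|z|^2)/N)$. This proves (3.1). □

The constant $\sigma$ arises from
$$\sum_{1\le i,j\le K}\frac1{i^2+ij+j^2}\sim\log K\int_0^\infty\frac{du}{1+u+u^2}=\frac{2\pi}{3\sqrt3}\log K=8\pi^2\sigma^2\log K. \tag{3.2}$$
Colons denote Wick products of standard Gaussian coordinates, so that ${:}\xi_i\xi_j{:}=\xi_i\xi_j-\delta_{ij}$ and ${:}\xi_i\xi_j\xi_l{:}=(\xi_i-\partial_i)\,{:}\xi_j\xi_l{:}$.

**PROPOSITION 3.2.** *For each $K\ge2$ there are a quadratic map $w$ with $Ew(X)=0$ and couplings of $Y$ and $X$ such that*
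$$\limsup_{N\to\infty}\big[\sup|\bar D-\mathsf Pw(X)|\big]_r\le1\quad\text{for all } r\ge1.$$
*Moreover, $E\int_0^1(\mathsf Pw(X))^2\le(\sigma^2+o(1))\log K$ as $K\to\infty$.*

PROOF. The vectors $e_i(h)=\sqrt{2/K}\cos(\pi i(h-\frac12)/K)$, $1\le i<K$, form an orthonormal basis of $\mathbb H$. Their sequences of partial sums are orthogonal, with squared lengths $1/\omega_i$, where $\omega_i=4\sin^2(\pi i/2K)$. The number $\lambda_{ijl}=\sum_he_i(h)e_j(h)e_l(h)$ equals $(2K)^{-1/2}$ if one index is the sum of the other two, equals $-(2K)^{-1/2}$ if $i+j+l=2K$, and vanishes otherwise.

For $x=\sum\xi_ie_i$ put
$$w(x)=\frac12\sum_{i,j,l}\frac{\lambda_{ijl}\,\omega_i}{\omega_i+\omega_j+\omega_l}\ {:}\xi_j\xi_l{:}\ e_i.$$
Symmetrizing in $i,j,l$, we get
$$\langle x,w\rangle-\operatorname{div}w=\tfrac16\sum\lambda_{ijl}\,{:}\xi_i\xi_j\xi_l{:}=\tfrac16\sum_h\{x_h^3-3(1-1/K)x_h\}=\tfrac16\sum_hx_h^3.$$
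Thus $\varrho=0$. Apply Lemma 3.2 with $\rho=\log N$, and then Lemma 3.1 with $\kappa=C(\log N)^3/N$. Outside an event of probability $C\exp(-(\log N)^2/C)$ we have $Y=\operatorname{rd}\Psi(X')$ and $|\Psi(X)-\Psi(X')|=o(1)$. Hence $\sup|\bar D-\mathsf Pw(X)|\le1$ there. This supremum is always at most $C(N+|X|^2)$, so the first assertion follows.

By convexity, orthogonality and another symmetrization,
$$E\int(\mathsf Pw(X))^2\le\frac1K\sum_i\frac{E\langle w(X),e_i\rangle^2}{\omega_i}=\frac1{6K}\sum_{i,j,l}\frac{\lambda_{ijl}^2}{\omega_i+\omega_j+\omega_l}.$$
For fixed small $\varepsilon$, the terms with an index above $\varepsilon K$ contribute $O(1)$. In the others $\omega_i=(\pi i/K)^2(1+O(\varepsilon^2))$. So the expression is asymptotic to $(8\pi^2)^{-1}$ times the sum in (3.2). □

The next proposition is dual to Proposition 3.2. Let $\mathscr V$ be the space of polygons with nodes $h/K$ which vanish at $0$ and $1$ and are orthogonal to $1$ and $t$. Let $\mathbf f=(f_1,\dots,f_d)$ be an orthonormal basis of $\mathscr V\subset L_2[0,1]$, and let $\zeta$ be standard Gaussian in $\mathbb R^d$. For smooth $G$ on $\mathbb R^d$ put
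$$\Gamma(z,t)=-\langle\nabla G(z),\mathbf f'(t)\rangle,\qquad \vartheta=\frac16\int_0^1E\,\partial_{\mathbf f(t)}^3G(\zeta)\,dt,$$
where $\partial_v$ is the derivative along $v$.

**PROPOSITION 3.3.** *For every $\varepsilon>0$ there are $K$ and an odd $G\in C_c^\infty(\mathbb R^d)$ such that $E\int_0^1\Gamma(\zeta,t)^2dt=1$ and $\vartheta\ge(1-\varepsilon)\sigma\sqrt{\log K}$.*

PROOF. Let $K\to\infty$ through multiples of 4. Let $f$ lie in the span of $e_i(t)=\sqrt2\cos\pi it$, $\log K\le i\le K/\log K$. Put $\chi(t)=\min\{1,t\sqrt{\log K},(1-t)\sqrt{\log K}\}$, and let $Q_0f$ be the polygon interpolating $\chi f$. Uniformly in $f$,
$$\|(Q_0f)'\|_2\le\|(\chi f)'\|_2\le(1+o(1))\|f'\|_2,\qquad \|Q_0f-\chi f\|_2\le\|(\chi f)'\|_2/K=o(\|f\|_2).$$
Integration by parts shows that $\int\chi f$ and $\int t\chi f$ are $o(\|f\|_2)$. So we can subtract from $Q_0f$ multiples, of size $o(\|f\|_2)$, of the tents over $[0,\frac12]$ and $[\frac12,1]$ to obtain $Qf\in\mathscr V$. The linear map $Q$ satisfies
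$$\|Qf\|_2\le(1+o(1))\|f\|_2,\qquad\|(Qf)'\|_2\le(1+o(1))\|f'\|_2. \tag{3.3}$$
The $Qe_i$ are uniformly bounded, and $\max_i\|Qe_i-e_i\|_2\to0$.

Now let $\lambda_{ijl}=\int e_ie_je_l$. This is $2^{-1/2}$ if one index is the sum of the other two, and $0$ otherwise. With all indices in the above range, put
$$H=\sum\frac{\lambda_{ijl}\ Qe_i\otimes Qe_j\otimes Qe_l}{\pi^2(i^2+j^2+l^2)},\qquad \Sigma=\sum\frac{\lambda_{ijl}^2}{\pi^2(i^2+j^2+l^2)}.$$
The restriction of the range changes $\Sigma$ by $O(\log\log K)$, so $\Sigma\sim6\sigma^2\log K$ by (3.2).

Write $H=\sum\beta_{ijl}f_i\otimes f_j\otimes f_l$ and take first $G(z)=\sum\beta_{ijl}\,{:}z_iz_jz_l{:}$. Then $\vartheta=\int H(t,t,t)\,dt\sim\Sigma$. Applying (3.3) in each variable gives
$$E\int\Gamma^2=18\|\partial_1H\|_2^2\le(18+o(1))\sum\frac{\lambda_{ijl}^2\,i^2}{\pi^2(i^2+j^2+l^2)^2}=(6+o(1))\Sigma.$$
Hence $\vartheta/(E\int\Gamma^2)^{1/2}\ge(1-o(1))\sigma\sqrt{\log K}$. Fix a large $K$, multiply $G$ by an even smooth cutoff of large radius, and normalize. □

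## 4. Upper and lower bounds for the error of a coupling

Suppose the processes have been coupled at the nodes of a partition, with interpolated error $\bar D$. For an interval $I$ of the partition, let $N_I$ be its count, let $\theta_I$ be the increasing affine map of $I$ onto $[0,1]$, and put $\eta_I=\sqrt{N_I}-\sqrt{n|I|}$. All moments of $\eta_I$ are bounded by absolute constants.

Given the values at the nodes, the rescaled pieces of the sample are independent uniform samples, and those of $B$ are independent bridges $B_I$. So we may *insert* in each $I$, independently, any coupling for the sample size $N_I$. If its error is $D_{N_I}$, then
$$D-\bar D=(D_{N_I}+\eta_IB_I)\circ\theta_I\quad\text{on } I. \tag{4.1}$$

Multinomial counts are independent Poisson counts conditioned on an event of probability at least $1/(3\sqrt n)$. We call the resulting comparison *Poissonization*. An event has *overwhelming probability* if its complement has probability $O(n^{-r})$ for every $r$.

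**PROPOSITION 4.1.** *For every $\varepsilon>0$ there are couplings for all sample sizes $N\ge0$ such that, for all $r\ge1$,*
$$\Big(E\int_0^1|D_N|^p\Big)^{1/p}\le(\mu+\varepsilon)\sqrt{\log(N+2)}+C,\qquad \sup_t\,[D_N(t)]_r\le C_r\sqrt{\log(N+2)}. \tag{4.2}$$

PROOF. It suffices to consider large $N$. Fix $K$ and let $m=\lfloor\log_KN\rfloor$. For each $K$-adic interval $J$, the centred and standardized increments of $B$ over its $K$ children form a vector $X_J$ with law $\gamma$. These vectors are independent. Going down from $[0,1]$, draw the counts of the children of $J$, given $N_J$ and $X_J$, according to Proposition 3.2. At depth $m$ insert arbitrary couplings.

For $j<m$ let $d_j$ be the difference of the interpolations of $D_N$ at depths $j+1$ and $j$. The remainder $D_N(t)-\sum d_j(t)$ has bounded moments, because the last intervals have expected counts below $K$.

On an interval $J$ of depth $j$ write $d_j=d_j'+d_j''$, where $d_j'=\mathsf Pw(X_J)\circ\theta_J$. Then $d_j''$ is the sum of the remainder in Proposition 3.2 and $\eta_JK^{-1/2}\mathsf PX_J\circ\theta_J$. For fixed $t$, both $d_j(t)$ and $d_j'(t)$ have mean zero given the preceding steps, so $d_j''(t)$ does too.

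The numbers $[d_j''(t)]_r$ are bounded. When $NK^{-j}$ is large, that is, for all but a bounded number of $j$, the bound does not depend on $K$. Burkholder's inequality therefore gives the second part of (4.2), and also
$$\Big[\sum d_j''(t)\Big]_p\le C_p\sqrt m+O(1),$$
with $C_p$ independent of $K$.

Let $\tau$ be an independent uniform variable. Given $\tau$, the $d_j'(\tau)$ are independent and centred, with bounded moments. Their variances are $v(K^j\tau\bmod1)$, where $v(t)=E(\mathsf Pw(X)(t))^2$. The ergodic theorem, Lyapunov's theorem and uniform integrability give
$$m^{-1/2}\Big[\sum d_j'(\tau)\Big]_p\to[Z]_p\Big(\int v\Big)^{1/2}.$$
Since $m\sim\log N/\log K$ and $\int v\le(\sigma^2+o(1))\log K$, a large $K$ gives the first part of (4.2). □

The function $x\mapsto\sqrt{\log(2+x^2)}$ is Lipschitz. So, if these couplings are inserted in $I$, then by (4.1) the bounds (4.2) hold for $(D-\bar D)\circ\theta_I^{-1}$ with $n|I|$ in place of $N$. This is true for binomial and for Poisson $N_I$.

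**PROPOSITION 4.2.** *Assume Condition 1 and fix $\varepsilon,\delta>0$. Any coupling at the nodes $i/k$, where $n^\delta\le k\le n^{1-\delta}$, can be completed so that $\|D-\bar D\|\le(b+\varepsilon)\sqrt{\log(n/k)}$ with overwhelming probability.*

PROOF. Insert the couplings of Proposition 4.1, with a smaller $\varepsilon$. Put $\Xi_{I,r}=k\int_I|D-\bar D|^r$, let $\bar q$ be the step function of the averages of $q$, and let $1/s+1/s'=1$. Then
$$\|D-\bar D\|^p\le\sum_I\Xi_{I,p}\int_Iq+\|q-\bar q\|_s\Big(k^{-1}\sum_I\Xi_{I,ps'}\Big)^{1/s'}.$$
Here $\|q-\bar q\|_s\to0$ and $\max_I\int_Iq\le Ck^{-1/s'}$.

After Poissonization, the $\Xi_{I,r}/(\log n)^{r/2}$ are independent and identically distributed, with bounded moments of all orders. By Rosenthal's inequality, both normalized sums are within $o(1)$ of their means with overwhelming probability. The means are bounded by (4.2). □

**PROPOSITION 4.3.** *Assume Condition 1. Let $0<\varepsilon<1$, $u=u_n=o(n)$ and $\liminf u/\log n>0$. Then $R_n((c+\varepsilon)u)\le n^{-1/2}e^{-(1-\varepsilon)u}$ for large $n$.*

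PROOF. *Step 1: a correction for the first division.* Identify $x\in\mathbb H$ with the step function $f$ having the values $\sqrt Kx_h$. Then $\int f^2=|x|^2$, and the equation $\langle x,w\rangle=\frac16\sum x_h^3$ reads $\int f\,d(\mathsf Pw)=\frac16\int f^3$.

Scale $f$ so that $v\mapsto\int f\,dv$ has norm 1 on the polygons $v\in\mathsf P\mathbb H$. By the Hahn–Banach theorem, the values of $f$ are the averages over the $K$ intervals of some $g\in\mathscr F$. If $\sup|g|\le c$, then $|\int f^3|\le c\int f^2$. Otherwise, by equicontinuity, $\int g^2$ is bounded below, while $\sup|f-g|\to0$ uniformly as $K\to\infty$. So $|\int f^3|<3(c+\varepsilon/4)\int f^2$ for all large $K$.

It follows that for each unit vector $x$ there is $e\in\mathbb H$ such that $w=e\sum x_h^3/(6\langle x,e\rangle)$ satisfies $\|\mathsf Pw\|<(c+\varepsilon/4)/2$. The same $e$ works in a neighbourhood of $x$. A partition of unity on the sphere gives a $C^1$ map $w_0$, homogeneous of degree 2, with
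$$\langle x,w_0(x)\rangle=\tfrac16\sum x_h^3,\qquad\|\mathsf Pw_0(x)\|\le(c+\varepsilon/4)|x|^2/2.$$

*Step 2: the coupling at the nodes $h/K$.* Put $w(x)=\chi(|x|^2/2u)w_0(x)$, where $0\le\chi\le1$ is smooth, equals 1 on $[0,1-\varepsilon/4]$ and vanishes on $[1,\infty)$. Then $\|\mathsf Pw\|\le(c+\varepsilon/4)u$ everywhere.

Apply Lemma 3.2 with $N=n$ and with $\rho^2$ a large multiple of $u$. Let $\kappa=C(n^{-1/2}+\rho^3/n)$. On $A$,
$$|\log f(x)|\le\kappa(1+|x|)+Cn^{-1/2}|x|^3\,1\{|x|^2>2(1-\varepsilon/3)u\},$$
where $f$ now denotes the density. The right side is $o(u)$. Since $e^t-1\le te^t$, Lemma 3.1 applies with $\delta_0\le Cn^{-1/2}e^{-(1-\varepsilon/2)u}$. Also $\sqrt n\,\kappa=o(u)$. Hence $\|\bar D\|\le(c+\varepsilon/2)u$ outside an event of probability $Cn^{-1/2}e^{-(1-\varepsilon/2)u}$.

*Step 3: completion.* Passing to subsequences, we may assume that $u/\log n$ tends to infinity or is bounded. Below, the $\mathcal E_I$ are nonnegative variables which, given the $K$ counts, are independent with tails at most $e^{-x}$.

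In the first case insert the coupling (1.3) in each of the $K$ intervals. By (4.1),
$$\sup_I|D-\bar D|\le C(j+\eta_I^2+\mathcal E_I), \tag{4.3}$$
with $j=\log n$ and $C$ absolute.

In the second case perform $j=\lfloor\varepsilon'\log n\rfloor$ rounds of bisection, with $\varepsilon'$ small. Use Tusnády's inequalities [Bretagnolle and Massart (1989)]: a binomial $(N,\frac12)$ variable $Y$ and a standard normal $\xi$ can be coupled so that
$$|Y-N/2|\le1+\sqrt N|\xi|/2,\qquad|Y-N/2-\sqrt N\xi/2|\le1+\xi^2/8.$$
Bisecting $J$ then adds to the interpolated error a tent of height at most $C(1+\xi_J^2+\eta_J^2)$. Each child $J'$ has $|\eta_{J'}|\le2^{-1/2}|\eta_J|+C(1+|\xi_J|)$. So the heights along a chain descending from $I$ sum to at most $C(j+\eta_I^2+\sum\xi_J^2)$. A union bound over the $2^j$ chains gives (4.3), with $D$ replaced by its interpolation at the new nodes. By Proposition 4.2, the rest of $D$ has norm $O(\sqrt{\log n})$ with overwhelming probability.

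In both cases, a function bounded on each $I$ by the right side of (4.3) has norm at most
$$Cj+C\max_I\Big(\int_Iq\Big)^{1/p}\sum_I(\eta_I^2+\mathcal E_I).$$
For Poisson counts, Chernoff's bound gives $P(\eta_I^2>x)\le2e^{-x}$. By Poissonization, the sum exceeds $x$ with probability at most $3\sqrt n\,C^Ke^{-x/2}$. For large $n$ it is therefore at most $Cu$ outside an event of probability $e^{-u}/n$, with $C$ independent of $K$. Taking $K$ large and $\varepsilon'$ small gives $\|D-\bar D\|\le\varepsilon u/2$ outside the excluded events. □

All lower bounds on the scale $a_n$ come from the next theorem. Put $S=\sqrt n\,\alpha_n$, $S'=\sqrt nB$ and $\|x\|_I=(|I|^{-1}\int_I|x|^p)^{1/p}$. The symbol $\Lambda$ denotes quantities bounded by a fixed power of $\log n$.

**THEOREM 4.1.** *Fix $p\in[1,\infty)$ and $\varepsilon,\delta\in(0,1)$. Let $I\subset[0,1]$ be an interval, and let $k\ge n^\delta$ be an integer with $L=n|I|/k\ge n^{2\delta}$. For large $n$, uniformly in $I$ and $k$, there is a functional $F$ on $L_p(I)$ with $|F|\le C\sqrt n$ such that:*

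(i) *$EF(S')=0$ and $EF(S)\ge(1-\varepsilon)\mu\sqrt{\log(Ln^{-\delta})}$, while $EF(S)\le\Lambda$;*

(ii) *$[F(S)-EF(S)]_r+[F(S')]_r\le C_r\Lambda L/\sqrt{n|I|}$ for all $r\ge1$;*

(iii) *with overwhelming probability, $|F(x)-F(S')|\le\|x-S'\|_I$ for all $x$.*

PROOF. *Step 1: coordinates.* Take $K$ and $G$ from Proposition 3.3, with $\varepsilon/3$ in place of $\varepsilon$. Divide $I$ into $k$ equal cells of depth 0, and divide each cell repeatedly into $K$ equal children. Put $L_j=LK^{-j}$, and let $m$ be the largest integer with $L_m\ge n^\delta$. Then $m$ is of order $\log n$. Put $\ell=\lceil m^{1/4}\rceil$, so that $\Lambda K^{-\ell/2}\to0$.

For a cell $J$ of depth $j<m$ define
$$\mathbf f_J=L_j^{-1/2}(\mathbf f\circ\theta_J)1_J,\qquad z_J(x)=-\int x\,\mathbf f_J'.$$
Then $z_J(S)=\sum_i\mathbf f_J(U_i)$. The function $\mathbf f_J$ is affine on every descendant of $J$ and orthogonal to affine functions on $J$. Hence the $z_J(S')$ are independent standard Gaussian vectors.

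For $t\in J$ put $\Gamma_j(t)=\Gamma(z_J,\theta_Jt)$. This function is constant on each child of $J$. Call the *Gaussian case* that in which $x=S'$ and $t$ is an independent uniform point of $I$. In that case the $\Gamma_j$ are independent, identically distributed and bounded, with mean 0 and variance 1.

*Step 2: a bounded martingale.* Let $1/p+1/p'=1$. By duality and approximation, choose an odd smooth $\phi$, bounded together with each derivative, such that
$$[\phi(Z)]_{p'}<1,\qquad E\phi'(Z)=EZ\phi(Z)\ge(1-\varepsilon/3)[Z]_p.$$
Choose $A>\sup|\phi|$, with $A<1$ if $p=1$. Let $0\le\chi\le1$ be smooth, equal to 1 near $[-\sup|\phi|,\sup|\phi|]$ and to 0 off $[-A,A]$. Put $\psi(s,v)=E\phi(v+\sqrt{1-s}Z)$ and define
$$V_j=m^{-1/2}\sum_{i<j}\Gamma_i,\qquad g_j^0=\psi_v(j/m,V_{(j-\ell)^+}),\qquad M_j^0=m^{-1/2}\sum_{i<j}g_i^0\Gamma_i,$$
$$g_j=g_j^0\prod_{0\le i\le j-\ell}\chi(M_i^0),\qquad M_j=m^{-1/2}\sum_{i<j}g_i\Gamma_i.$$
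The products are nonincreasing in $j$. Summation by parts shows that $M_j$ is a convex combination of values $M_i^0$, each within $\ell+1$ steps of a value in $[-A,A]$. Therefore
$$|M_j|\le A+o(1)\quad\text{for all } x,t,j. \tag{4.4}$$

Since $\psi_s=-\psi_{vv}/2$, the increment of $\psi(j/m,V_j)$ equals
$$m^{-1/2}\psi_v\Gamma_j+(2m)^{-1}\psi_{vv}(\Gamma_j^2-1)+O(m^{-3/2}).$$
Also $\psi(0,0)=0$. In the Gaussian case, $M_j^0-\psi(j/m,V_j)$ is thus, up to $O(m^{-1/2})$, a martingale of variance $O(\ell^2/m)$. By Doob's inequality, with probability tending to 1 all the factors $\chi(M_i^0)$ equal 1. Together with the central limit theorem, this gives
$$M_m-\phi(V_m)\to0\ \text{ in probability},\qquad m^{-1}\sum_{j<m}Eg_j\to E\phi'(Z). \tag{4.5}$$

We claim that, with overwhelming probability, all the $M_j(S')$ have norm at most some fixed $A_1<1$ in $L_{p'}(dt/|I|)$. For $p=1$ this is (4.4). For $p>1$, the martingale property and (4.5) give $E|M_j|^{p'}\le E|M_m|^{p'}\to E|\phi(Z)|^{p'}<1$. The $k$ cells of depth 0 make independent bounded contributions, so Hoeffding's inequality proves the claim.

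For $J$ of depth $i$ we have $|z_J(x)-z_J(x')|\le CL_i^{-1/2}|J|^{-1}\int_J|x-x'|$. Hence
$$|I|^{-1}\int_I|M_j(x)-M_j(x')|\le\Lambda L_{j-1}^{-1/2}\|x-x'\|_I. \tag{4.6}$$

*Step 3: the functional, and proof of* (iii). On a cell $J$ of depth $j$ the function $g_j$ has a constant value $g_J$. It depends only on the $z_{J'}$ of ancestors $J'$ more than $\ell$ generations above $J$. It is bounded, and its derivatives of order at most 6 are $O(\Lambda)$. Define
$$F=\sum_{j<m}F_j,\qquad F_j=m^{-1/2}L_j^{1/2}\sum_{J\text{ of depth }j}\frac{|J|}{|I|}\,g_JG(z_J).$$
Then $|F_j|\le CL_j^{1/2}$. With respect to $dt/|I|$, the gradient of $F_j$ is
$$\nabla F_j=m^{-1/2}g_j\Gamma_j+O(\Lambda K^{-\ell/2}), \tag{4.7}$$
uniformly in $x$ and $t$. Indeed, differentiating $G$ gives the first term. Differentiating the $g_J$ with respect to the coordinates of depth $i<j-\ell$ gives $O(\Lambda(L_j/L_i)^{1/2})$.

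Let $\Delta=\|x-S'\|_I>0$, and split the depths into three groups.

- The depths with $L_j^{1/2}<K^{-\ell}\Delta$ contribute $o(\Delta)$ to $F(x)-F(S')$, by the bound on $|F_j|$.
- At most $4\ell+1$ depths have $K^{-\ell}\Delta\le L_j^{1/2}\le K^\ell\Delta$. By (4.7) they contribute $O(\ell m^{-1/2}\Delta)=o(\Delta)$.
- The other depths are those below some $j_1$, and their total gradient is $M_{j_1}+o(1)$. Suppose the event of the claim in Step 2 occurs. By (4.4) and (4.6), this gradient has $L_{p'}$ norm at most $A_1+o(1)$ on the whole segment from $S'$ to $x$.

Hölder's inequality now gives (iii).

*Step 4: proof of* (ii). For $J$ of depth $j$ we have $|\partial F/\partial z_J|\le\Lambda L_j^{1/2}|J|/|I|$. The sum of the squares of these bounds is at most $\Lambda L^2/(n|I|)$, so Gaussian concentration gives the estimate for $F(S')$.

Moving one observation affects at most $2m$ of the $z_J(S)$. It changes $F(S)$ by at most $h=\Lambda L/(n|I|)$, and not at all if the observation stays outside $I$. So the Doob martingale of $F(S)$ has increments bounded by $h$, with conditional variances at most $h^2|I|$. Since $n|I|\ge1$, Rosenthal's inequality for martingales gives the bound $C_rh\sqrt{n|I|}$.

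*Step 5: proof of* (i). Since $G$ is odd and $z_J(S')$ is independent of $g_J(S')$, each term of $F(S')$ has mean zero.

Fix $J$ of depth $j$, and regard $H=g_JG(z_J)$ as a function of the coordinates on which it depends. For $x=S$ these form a sum of $n$ independent copies of the centred vector $\xi=(\mathbf f_{J'}(U_1))_{J'}$. We have $nE|\xi|^r\le\Lambda L_j^{1-r/2}$ for $r=2,3,4$.

Replace the summands one at a time by Gaussian vectors with the same covariance, and expand to third order. This gives
$$EH(z(S))=\tfrac16\sum_{i\le n}E\,\partial_\xi^3H(\Sigma_i)+O(\Lambda/L_j),$$
where $\Sigma_i$ is a mixed sum of $n-1$ terms, independent of $\xi$. A second replacement, applied to the third derivatives of $H$, changes $\Sigma_i$ into a standard Gaussian vector $\zeta'$ independent of $\xi$. Its total cost is at most $\Lambda\,nE|\xi|^3\,(nE|\xi|^3+E|\xi|^2)=O(\Lambda/L_j)$.

In $\frac n6E\,\partial_\xi^3H(\zeta')$, the term with all three derivatives on $G$ equals $\vartheta L_j^{-1/2}Eg_J(S')$. Every other term contains an ancestor's factor $|\mathbf f_{J'}|\le CK^{-\ell/2}L_j^{-1/2}$, and so is $O(\Lambda K^{-\ell/2}L_j^{-1/2})$. Summing over $J$ and using (4.5), we get
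$$EF(S)=\vartheta\sqrt m\,(E\phi'(Z)+o(1)).$$
Since $m\log K\sim\log(Ln^{-\delta})$, this proves (i). □

## 5. Proofs of Theorems 2.1–2.3 and Corollary 2.1

Assume Condition 1 and let $0<\beta<1/2$. Apply Proposition 3.1 and then Proposition 4.2, both with $\lfloor n^{1/2-\beta}\rfloor$ cells. For every $\varepsilon>0$ this gives
$$R_n\big((b+\varepsilon)\sqrt{(1/2+\beta)\log n}\,\big)\le Cn^{-\beta}. \tag{5.1}$$

PROOF OF THEOREM 2.1. Take the intervals $[2^{-i-1},2^{-i}]$, $1\le i<\lceil\log_2n\rceil$, and their mirror images about $1/2$. Divide each into $2^h$ equal parts, with $h$ large and fixed. Call these parts the inner intervals. Two end intervals, of length at most $1/n$, complete the partition.

*Upper bounds.* The partition is obtained by successive bisections. Perform them according to Proposition 3.2 with $K=2$. Each adds to $\bar D$ a tent whose height has bounded moments. At a node in $[2^{-i-1},2^{-i}]$, the tent over $[0,2^{-l}]$, $l\le i$, is at most $2^{l+1-i}$ times its height, and at most $h$ other tents are nonzero. The mirror images are treated alike. So $\sup_t[\bar D(t)]_p=O(1)$.

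Now insert the couplings of Proposition 4.1. On each inner interval,
$$[\,\|D\|_I]_p\le(\mu+\varepsilon)\sqrt{\log(2+n|I|)}+O(1). \tag{5.2}$$

Under Condition 2, $q$ varies by a factor of at most $1+2^{-h}$ on each inner interval. The end intervals contribute $O(1)$ to $E\|D\|^p$, because $E|D(t)|^p\le C\sqrt{nt}$ for $t\le1/n$.

Under Condition 1, the second part of (4.2) shows that a small neighbourhood of $\{0,1\}$, chosen independently of $h$, contributes at most $\varepsilon a_n^p$ for large $n$. Elsewhere $q$ is uniformly continuous.

In both cases, summing the $p$th powers of (5.2) and letting $h\to\infty$ and $\varepsilon\to0$ gives $\limsup W_p(n)/a_n\le1$.

Under Condition 1, (5.1) with small $\beta$ gives $R_n(ya_n)\to0$ for $y>1/\sqrt2$. Under Condition 2, change the insertions in the intervals with $n|I|\ge n^\delta$. Use there the couplings of (5.1) for $q\equiv1$ and sample size $N_I$. There are $O(\log n)$ such intervals. So, with probability tending to 1, all their inserted errors have $L_p$ norm at most $(\mu+\varepsilon)\sqrt{(1/2+\beta)\log(2n|I|)}$. By (5.2), the other intervals contribute $O(\delta^{1+p/2}a_n^p)$ to $E\|D\|^p$. The terms $\bar D$ and $\eta_IB_I$ on the inner intervals have norm $O_P((\log n)^{1/p})=o_P(a_n)$. Taking $\beta,\delta,\varepsilon$ small and $h$ large gives the assertion.

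*Lower bounds.* Consider any coupling and any inner interval with $n|I|\ge n^{7\delta}$. Parts (i) and (iii) of Theorem 4.1, with $k=\lceil n^\delta\rceil$, give
$$E\|D\|_I\ge(1-\varepsilon)\mu\{\log(n|I|)-2\delta\log n\}^{1/2}-O(1). \tag{5.3}$$
With $k=\lceil n^\delta\sqrt{n|I|}\rceil$, the bound in (ii) is $O(\Lambda n^{-\delta})$. So, with overwhelming probability,
$$\|D\|_I\ge(1-\varepsilon)\mu\{\tfrac12\log(n|I|)-2\delta\log n\}^{1/2}-O(1). \tag{5.4}$$

Put $q_I=|I|\min_Iq$. Then $\|D\|\ge(\sum q_I\|D\|_I^p)^{1/p}$, and by convexity $E\|D\|\ge(\sum q_I(E\|D\|_I)^p)^{1/p}$. Substitute (5.4) in the first inequality and (5.3) in the second, and divide by $a_n$. As $n\to\infty$ and then $\varepsilon,\delta\to0$ and $h\to\infty$, the resulting Riemann sums tend to $1/\sqrt2$ and $1$, respectively. Since $W_1\le W_r\le W_p$, the proof is complete. □

PROOF OF THEOREM 2.2. By passing to subsequences, we may assume that $y_n/a_n$ and $y_n/\log n$ have limits in $[0,\infty]$.

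*The case $y_n/a_n\to y<1$.* By (5.1), $R_n(y_n)\le n^{-(y^2-1/2)^++o(1)}$.

For the converse take $(y^2-1/2)^+<\beta<1/2$. Fix finitely many disjoint intervals $I$ such that $Q=\sum q_I$ is close to $\int q$. Let $F^I$ be the functional of Theorem 4.1 for $k=\lceil n^{1/2-\beta}\rceil$ and small $\varepsilon,\delta$. For any coupling put
$$\Xi=Q^{1/p-1}\sum_Iq_I\{F^I(S)-F^I(S')\}.$$
By (iii) and Hölder's inequality, $\Xi\le\|D\|$ with overwhelming probability. By (i) and (ii), $E\Xi\ge y_n+1$ for large $n$, and $[\Xi]_r\le C_r\Lambda n^\beta$. Therefore
$$1\le E(\Xi;\ \Xi>y_n)\le C_r\Lambda n^\beta P(\Xi>y_n)^{1-1/r}.$$
Letting $r\to\infty$ and $\beta\downarrow(y^2-1/2)^+$ gives $R_n(y_n)\ge n^{-(y^2-1/2)^+-o(1)}$.

*The case $\lim y_n/a_n\ge1$.* We must show that $-\log R_n(y_n)=\frac12\log n+y_n/c+o(y_n+\log n)$. If $y_n=o(\log n)$, the upper bound on $R_n$ follows from (5.1) with $\beta$ near $1/2$. Otherwise it follows from Proposition 4.3.

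For the lower bound take $f\in\mathscr F$ with $c_f=\int f^3/(3v^2)>0$, where $v^2=\int f^2$. The functional $T(x)=-\int xf'$ obeys (1.1). We have $T(\alpha_n)=n^{-1/2}\sum f(U_i)$, and $T(B)$ is $N(0,v^2)$. For $z\to\infty$ with $z=o(\sqrt n)$, Cramér's theorem [Petrov (1975), Chapter VIII] gives
$$P(T(\alpha_n)>vz)=\bar\Phi(z)\exp\{(1+o(1))c_fz^3/(2v\sqrt n)\}.$$
The normal hazard rate is at most $z+1$ to the left of $z$, so
$$P(T(B)>vz-y_n/\sqrt n)\le\bar\Phi(z)\exp\{(z+1)y_n/(v\sqrt n)\}.$$
Take $z^2/2=(1+\varepsilon)y_n/c_f$. For large $n$ the difference of the two probabilities is at least $n^{-1/2}\bar\Phi(z)$. By (1.2), so is $R_n(y_n)$. Let $\varepsilon\to0$ and $c_f\to c$. □

PROOF OF COROLLARY 2.1. Theorem 2.2 and a diagonal argument give
$$\limsup_{n\to\infty}n^{-1}\log R_n(hn)\le-(1+o(1))h/c\quad\text{as } h\to0+.$$
Apply (1.2) in both directions with $y=hn$, where $h=(1+\varepsilon)cax^2/2$. For small $x$ the remainder is exponentially smaller than the Gaussian terms. So both limits lie between $-a(x+h)^2/2$ and $-a(x-h)^2/2$, which gives the bound.

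For the linear functional of the preceding proof, $a=v^{-2}$. The Cramér–Chernoff theorem shows that the limit is $-ax^2/2+c_fa^2x^3/2+O(x^4)$. Hence $c$ cannot be lowered. □

PROOF OF THEOREM 2.3. Use the construction of Theorem 4.1 with $I=[0,1]$ and $k=\lceil n^\delta\rceil$. Evaluate $M_m$ and $V_m$ at $S'$. By (4.4), (4.6) and (4.7),
$$\Big|F(S)-F(S')-\int M_mD\Big|\le\|D\|\,\epsilon_n,$$
where the variables $\epsilon_n$ are bounded and tend to 0 in probability. Since $p>1$, the right side has expectation $o(\sqrt{\log n})$.

Work on the product of the probability space and $[0,1]$. There $D_1=D/(\mu\sqrt{\log n})$ and $D_2=V_m/[Z]_p$ have $L_p$ norms tending to 1, and $M_m$ has $L_{p'}$ norm at most 1 for large $n$. By (i) and (4.5), the integrals of $M_mD_1$ and $M_mD_2$ are both at least $(1-\varepsilon)\sqrt{1-2\delta}-o(1)$. The same lower bound therefore holds for the norm of $(D_1+D_2)/2$.

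By the uniform convexity of $L_p$, the upper limit of the $L_p$ distance between $D/\sqrt{\log n}$ and $\sigma V_m$ tends to 0 as $\varepsilon,\delta\to0$. Finally, let $h$ be bounded and Lipschitz. Then $\int h(\sigma V_m)\to Eh(\sigma Z)$ in probability, by the central limit theorem and the independence of the $k$ cells of depth 0. This proves the assertion for such $h$, and hence for all bounded continuous $h$. □

## REFERENCES

AJTAI, M., KOMLÓS, J. and TUSNÁDY, G. (1984). On optimal matchings. *Combinatorica* **4** 259–264.

AMBROSIO, L., STRA, F. and TREVISAN, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* **173** 433–477.

BORELL, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

BRETAGNOLLE, J. and MASSART, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.* **17** 239–256.

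CARTER, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* **30** 708–730.

INGLOT, T. and LEDWINA, T. (1990). On probabilities of excessive deviations for Kolmogorov–Smirnov, Cramér–von Mises and chi-square statistics. *Ann. Statist.* **18** 1491–1495.

INGLOT, T. and LEDWINA, T. (1993). Moderately large deviations and expansions of large deviations for some functionals of weighted empirical processes. *Ann. Probab.* **21** 1691–1705.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent rv's and the sample df. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

MASON, D. M. and VAN ZWET, W. R. (1987). A refinement of the KMT inequality for the uniform empirical process. *Ann. Probab.* **15** 871–884.

PETROV, V. V. (1975). *Sums of Independent Random Variables.* Springer, New York.

*The positivity barrier in empirical-to-Gaussian approximation* (2026). Preprint, arXiv:2612.19842.

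RIO, E. (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* **98** 21–45.

RIO, E. (2011). Asymptotic constants for minimal distance in the central limit theorem. *Electron. Commun. Probab.* **16** 96–103.

STRASSEN, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.
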